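# Learning the Pareto Set from Open Pairs: A Short Analysis of Pure Exploration in Vector Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Pareto Vector Bandits (PaVeBa), the elimination algorithm of Karagözlü, Yıldırım, Ararat and Tekin (2024) for $(\epsilon,\delta)$-PAC Pareto set identification under a cone order. We give a short, self-contained proof of its gap-dependent and worst-case sample complexity bounds, with the algorithm, the gaps and the constants unchanged. The proof rests on one observation: an arm is sampled again only if it belongs to a pair whose plausible reward differences meet both the cone and its complement. Lipschitz continuity of the gap functions is not needed, and an elementary scalar argument replaces matrix concentration. The same proof covers $\epsilon=0$ and non-polyhedral cones.

## 1 INTRODUCTION

In pure exploration, a learner samples arms until it can name the good ones with a prescribed confidence. For scalar rewards, successive elimination has a brief analysis (Even-Dar et al., 2006): an arm survives only while its gap is at most a constant times the confidence radius. With vector rewards, even an arm known to be optimal may need further samples in order to settle the status of another arm.

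Auer et al. (2016) treated this difficulty for the componentwise order. Ararat and Tekin (2023) moved to polyhedral ordering cones, introduced the *ordering complexity* $\beta$, and proved lower bounds. Karagözlü et al. (2024), hereafter KYAT, proposed PaVeBa and proved a gap-dependent upper bound (their Theorem 2) together with a worst-case bound (their Theorem 1). Related work studies adaptive sampling under the componentwise order (Kone et al., 2023), Gaussian process models (Korkmaz et al., 2024), and asymptotically optimal tracking rules (Shukla and Basu, 2024; Xue et al., 2026). These papers analyze other algorithms, and the only earlier proof of the PaVeBa bounds that we know is the original one.

That proof uses thirteen lemmata and two propositions. It establishes a triangle inequality for one gap function and Lipschitz continuity for both, adapts the matrix concentration argument of Jin et al. (2019), and examines separately the ways in which an arm can stop being sampled. It also imports properties of the gap functions from Ararat and Tekin (2023), a trace inequality based on Lieb's concavity theorem, and a lemma of Antos et al. (2010).

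Our proof uses three propositions and three lemmata, all short, and imports nothing beyond Taylor's theorem and the inequalities of Jensen and Markov. It has three simplifications.

- **Geometry.** We never estimate a gap function. We only bound it on small sets that cross the boundary of the cone, where the bound is immediate from the definition of $\beta$.
- **Elimination.** The arms sampled in the next round are exactly the members of certain *open pairs*. One inequality for these pairs handles all arms, whether optimal or suboptimal, undecided or accepted.
- **Concentration.** Replacing each noise vector by its norm with a suitably biased random sign reduces the problem to one dimension.

## 2 PROBLEM DEFINITION

Let $\mathcal X$ be a finite nonempty set of arms with mean rewards $f(x)\in\mathbb R^D$. We write $\|\cdot\|$ for the Euclidean norm, $B(z,r)$ for a closed ball, and $d(z,A)$ for the distance from $z$ to $A$. Sampling $x$ in round $t$ reveals $f(x)+\eta_t(x)$. The noise vectors $(\eta_t(x))_{x\in\mathcal X,\,t\ge1}$ are independent, centered and norm-subgaussian with parameter $\sigma>0$, that is, each satisfies

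$$\mathbb P\{\|\eta\|\ge u\}\le 2e^{-u^2/(2\sigma^2)}\qquad(u\ge0).\tag{1}$$

Let $C\subsetneq\mathbb R^D$ be a closed convex cone with nonempty interior. This includes the polyhedral cones of KYAT. Arm $y$ *weakly dominates* arm $x$ if $f(y)-f(x)\in C$. The *Pareto set* $P^*$ consists of the maximal arms: $x\in P^*$ if $x$ weakly dominates every arm that weakly dominates it. (Remark 1 discusses ties.) As $\mathcal X$ is finite, every arm is weakly dominated by an arm in $P^*$. Moreover,

$$f(y)-f(x)\notin\operatorname{int}C\qquad(x\in P^*,\ y\in\mathcal X),\tag{2}$$

since otherwise maximality would give $0\in\operatorname{int}C+C\subseteq\operatorname{int}C$, and so $C=\mathbb R^D$.

The gap functions of Ararat and Tekin (2023) depend only on the difference $z$ of two rewards:

$$M(z):=\inf\{\|c\|: c\in C,\ z+c\in C\},\qquad m(z):=\inf\{\|c\|: c\in C,\ z-c\notin\operatorname{int}C\}.$$

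For arms, put $M(x,y):=M(f(y)-f(x))$ and $m(x,y):=m(f(y)-f(x))$. Clearly $M(z)\ge d(z,C)$ and $m(z)\ge d(z,(\operatorname{int}C)^c)$. Together with the choice $c=0$ and the inclusion $C+C\subseteq C$, this gives

$$M(z)=0\iff z\in C,\qquad m(z)>0\iff z\in\operatorname{int}C,\qquad M(z+c)\le M(z)\ \text{ for } c\in C.\tag{3}$$

The ordering complexity is $\beta:=\max\{\beta_1,\beta_2\}$, where

$$\beta_1:=\sup_{z\notin C}\frac{M(z)}{d(z,C)},\qquad \beta_2:=\sup_{z\in\operatorname{int}C}\frac{m(z)}{d(z,(\operatorname{int}C)^c)}.\tag{4}$$

These are the constants of KYAT, who write the numerators as $d(z,C\cap(z+C))$ and $d(z,(\operatorname{int}C)^c\cap(z-C))$. Both are finite (Remark 2).

The suboptimality of an arm is $\Delta^*(x):=\max_{y\in P^*}m(x,y)$. By (2) and (3), it vanishes on $P^*$.

**Definition 1.** *Let $\epsilon\ge0$ and $\delta\in(0,1)$. A random set $P\subseteq\mathcal X$ is an $(\epsilon,\delta)$-PAC Pareto set if, with probability at least $1-\delta$, (i) $P^*\subseteq P$ and (ii) $\Delta^*(x)\le\epsilon$ for all $x\in P$.*

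The gap of an arm $x\in P^*$ is

$$\Delta(x):=\min\Big\{\min_{y\in P^*\setminus\{x\}}M(x,y),\ \ \min_{y\in\mathcal X\setminus\{x\}}\big(M(y,x)+2\Delta^*(y)\big)\Big\},\tag{5}$$

with $\min\emptyset=\infty$. This is equation (5) of KYAT, with two of its terms merged using $\Delta^*=0$ on $P^*$. Finally, let $\widetilde\Delta_{3\epsilon}(x):=\max\{\Delta(x),3\epsilon\}$ for $x\in P^*$, and $\widetilde\Delta^+_\epsilon(x):=\max\{\Delta^*(x),\epsilon\}$ for $x\notin P^*$.

## 3 PARETO VECTOR BANDITS

We restate the algorithm of KYAT in terms of reward differences. Put

$$\kappa:=\sqrt{\frac{\pi^2(D+1)|\mathcal X|}{6\delta}},\qquad r_t:=4\sigma\sqrt{\frac{\log(\kappa t)}{t}}.$$

Each arm has a confidence region, initially $\mathcal E_0(x)=\mathbb R^D$. If $x$ is sampled in round $t$, then

$$\mathcal E_t(x):=\mathcal E_{t-1}(x)\cap B\big(\mu_t(x),\,t\,r_t/n_t(x)\big),$$

where $n_t(x)$ and $\mu_t(x)$ are the number and the average of its samples so far. Otherwise its region is unchanged. The *plausible differences* of two arms form the set

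$$Z_t(x,y):=\{\nu-\mu:\ \mu\in\mathcal E_t(x),\ \nu\in\mathcal E_t(y)\}.$$

We say that $y$ *blocks* $x$ at round $t$ if $y\ne x$ and $\sup_{z\in Z_t(x,y)}m(z)$ is both positive and at least $\epsilon$. An empty supremum is $0$.

**Algorithm 1 (PaVeBa).** Start with undecided arms $\mathcal S_1=\mathcal X$, accepted arms $\mathcal P_1=\emptyset$ and useful arms $\mathcal U_1=\emptyset$. For $t=1,2,\dots$, return $\hat P=\mathcal P_t$ if $\mathcal S_t=\emptyset$, and otherwise play round $t$:

1. Sample each arm of $\mathcal A_t:=\mathcal S_t\cup\mathcal U_t$ once and update its region.
2. *Discard* $\mathcal D_t:=\{x\in\mathcal S_t: Z_t(x,y)\subseteq C\text{ for some }y\in\mathcal A_t\setminus\{x\}\}$.
3. *Accept* $\overline{\mathcal P}_t:=\{x\in\mathcal S_t\setminus\mathcal D_t:\text{no arm of }\mathcal A_t\setminus\mathcal D_t\text{ blocks }x\text{ at round }t\}$.
4. Set $\mathcal P_{t+1}:=\mathcal P_t\cup\overline{\mathcal P}_t$ and $\mathcal S_{t+1}:=\mathcal S_t\setminus(\mathcal D_t\cup\overline{\mathcal P}_t)$.
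5. Set $\mathcal U_{t+1}:=\{y\in\mathcal P_{t+1}: y\text{ blocks some }x\in\mathcal S_{t+1}\text{ at round }t\}$.

By (3), step 2 is the test $\sup M=0$ of KYAT. For $\epsilon>0$, the positivity requirement in blocking is redundant and Algorithm 1 is their PaVeBa. For $\epsilon=0$, it is their variant PaVeBa-0.

## 4 TECHNICAL ANALYSIS

**Three Propositions.** The complete proofs are in the supplementary §1. The first proposition takes the place of the Lipschitz theory.

**Proposition 1.** *Let $Z\subseteq\mathbb R^D$ have diameter at most $h$ and meet both $C$ and $C^c$. Then $M(z)\le\beta_1h$ and $m(z)\le\beta_2h$ for every $z\in Z$.*

The second justifies the confidence radius. The constant $8$ matters because the algorithm fixes that radius.

**Proposition 2.** *If $\eta_1,\dots,\eta_t$ are independent, centered and satisfy (1), then for every $u\ge0$,*
$$\mathbb P\{\|\eta_1+\dots+\eta_t\|\ge u\}\le2e^{-u^2/(8t\sigma^2)}.$$

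Define the good event

$$G:=\Big\{\Big\|\sum_{\tau=1}^t\eta_\tau(x)\Big\|<t\,r_t\ \text{ for all }x\in\mathcal X,\ t\ge1\Big\}.$$

Proposition 2 and a union bound give

$$\mathbb P(G^c)\le|\mathcal X|\sum_{t\ge1}\frac{2}{(\kappa t)^2}=\frac{2\delta}{D+1}\le\delta.\tag{6}$$

The third proposition recovers the principle of the scalar analysis: an arm that is still sampled has a small gap.

**Proposition 3.** *On $G$, after every round $t$:*

*(a) $\max\{\Delta^*(x),\epsilon\}\le4\beta_2r_t$ for every $x\in\mathcal A_{t+1}$;*

*(b) $\Delta(p)\le12\beta r_t$ for every $p\in\mathcal A_{t+1}\cap P^*$.*

**Sample Complexity of PaVeBa.** Solving these inequalities for $t$ gives Theorems 1 and 2 of KYAT. Write $\log^+:=\max\{\log,0\}$.

**Theorem 1.** *Let $\epsilon>0$. With probability at least $1-\delta$, Algorithm 1 returns a set satisfying (i) and (ii) of Definition 1, and the number of samples it takes is at most*
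$$|\mathcal X|+|\mathcal X|\,\frac{512\beta_2^2\sigma^2}{\epsilon^2}\log^+\!\Big(\frac{256\beta_2^2\sigma^2}{\epsilon^2}\,\kappa\Big).$$

**Theorem 2.** *Let $\epsilon>0$. With probability at least $1-\delta$, Algorithm 1 returns a set satisfying (i) and (ii) of Definition 1, and the number of samples it takes is at most*
$$|\mathcal X|+\sum_{x\in P^*}\frac{4608\beta^2\sigma^2}{\widetilde\Delta_{3\epsilon}(x)^2}\log^+\!\Big(\frac{2304\beta^2\sigma^2}{\widetilde\Delta_{3\epsilon}(x)^2}\,\kappa\Big)+\sum_{x\notin P^*}\frac{512\beta^2\sigma^2}{\widetilde\Delta^+_\epsilon(x)^2}\log^+\!\Big(\frac{256\beta^2\sigma^2}{\widetilde\Delta^+_\epsilon(x)^2}\,\kappa\Big).$$
*The same holds for $\epsilon=0$ if all the gaps in these sums are positive. In the second sum, $\beta$ may be replaced by $\beta_2$.*

The case $\epsilon=0$ contains Theorem 3 of KYAT (supplementary §2).

**Remark 1.** KYAT describe $P^*$ in words as the set of arms with maximal rewards. This is our definition, and also that of Ararat and Tekin (2023). Their displayed formula instead gives the set $P^\circ$ of arms that no other arm weakly dominates. The two sets coincide unless two distinct maximal arms weakly dominate each other. With such ties, Theorem 1 remains true for $P^\circ$, since $P^\circ\subseteq P^*$ only weakens Definition 1. Theorem 2, however, can be false for $P^\circ$ (supplementary §3), so it must be read with $P^*$.

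**Remark 2.** Choose a unit vector $w$ and $\rho>0$ with $B(w,\rho)\subseteq C$. For any $z,z'$, the vector $c=\|z-z'\|\,w/\rho\in C$ satisfies $c\pm(z-z')\in C$. Hence $z'\in C$ implies $z+c\in C$, and $z'\notin\operatorname{int}C$ implies $z-c\notin\operatorname{int}C$. Therefore $\beta\le1/\rho<\infty$, whether or not $C$ is polyhedral.

**Remark 3.** Proposition 2 also closes a gap in the original argument. Following Jin et al. (2019), the proof of Lemma 3(ii) of KYAT sets all odd moments of the symmetric matrix associated with $\eta$ to zero. The third moment has off-diagonal block $\mathbb E[\|\eta\|^2\eta]$, which need not vanish for asymmetric noise. Our proof does not use symmetry.

**Origin of the Ingredients.** Ararat and Tekin (2023) introduced the comparison (4) between gaps and distances, and KYAT use it on the way to Lipschitz continuity. Our Lemmata 2 and 3 condense the arguments of their Lemmata 7–9. In Proposition 3(b), the passage to a dominating Pareto arm comes from their Lemma 11, and the bound on $M+2\Delta^*$ from their Lemma 12. The form of the gap (5) goes back to Auer et al. (2016). What we add is the use of open pairs and Proposition 1, which removes the Lipschitz estimates and replaces the case analysis of their Lemmata 10–13.

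Dimension-free concentration is not new. Dimension reduction for martingales is due to Kallenberg and Sztencel (1991), and Li (2018) applies it to increments with exponential-type tails. We take the potential $\cosh(\lambda\|\cdot\|)$ from Pinelis (1994). For bounded increments, Juškevičius and Šileikis (2026) compare it with the potential of a randomly signed scalar sum. Our scalar Lemma 1 can also be derived from the sharp, and much harder, inequality of Leskelä and Zhukov (2026). The inversion of the radius in (S.4) is standard; compare Antos et al. (2010, Lemma 8).

## 5 CONCLUSION

We reproved the sample complexity bounds of PaVeBa with their original constants. The algorithm keeps sampling an arm only when one of its comparisons crosses the boundary of the cone, and the definition of the ordering complexity turns this directly into a bound on the gap. We have not addressed whether the dependence on $\beta$ in the gap-dependent bound is optimal.

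## References

Antos, A., Grover, V., and Szepesvári, C. (2010). Active learning in heteroscedastic noise. *Theoretical Computer Science*, 411(29–30):2712–2728.

Ararat, Ç. and Tekin, C. (2023). Vector optimization with stochastic bandit feedback. In *Proc. AISTATS*, pages 2165–2190.

Auer, P., Chiang, C.-K., Ortner, R., and Drugan, M. (2016). Pareto front identification from stochastic bandit feedback. In *Proc. AISTATS*, pages 939–947.

Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105.

Jin, C., Netrapalli, P., Ge, R., Kakade, S. M., and Jordan, M. I. (2019). A short note on concentration inequalities for random vectors with subGaussian norm. arXiv:1902.03736.

Juškevičius, T. and Šileikis, M. (2026). Concentration inequalities for vector-valued martingales. arXiv:2610.31449.

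Kallenberg, O. and Sztencel, R. (1991). Some dimension-free features of vector-valued martingales. *Probability Theory and Related Fields*, 88:215–247.

Karagözlü, E. M., Yıldırım, Y. C., Ararat, Ç., and Tekin, C. (2024). Learning the Pareto set under incomplete preferences: Pure exploration in vector bandits. In *Proc. AISTATS*, PMLR 238:3070–3078.

Kone, C., Kaufmann, E., and Richert, L. (2023). Adaptive algorithms for relaxed Pareto set identification. In *Advances in Neural Information Processing Systems*, volume 36.

Korkmaz, İ. O., Yıldırım, Y. C., Ararat, Ç., and Tekin, C. (2024). Vector optimization with Gaussian process bandits. arXiv:2412.02484.

Leskelä, L. and Zhukov, M. (2026). Sharp constants relating the sub-Gaussian norm and the sub-Gaussian parameter. *Electronic Communications in Probability*, 31:1–11.

Li, C. J. (2018). A note on concentration inequality for vector-valued martingales with weak exponential-type tails. arXiv:1809.02495.

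Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706.

Shukla, A. and Basu, D. (2024). Preference-based pure exploration. In *Advances in Neural Information Processing Systems*, volume 37.

Xue, B., Cheng, J., Wan, Y., and Qiu, S. (2026). When more objectives make identification easier: The role of preferences and feedback. arXiv:2610.18577.

---

# Supplementary Materials

## 1 PROOFS FOR THE SAMPLE COMPLEXITY BOUNDS

### 1.1 Proof of Proposition 1

By (3) and (4), $M(z)\le\beta_1d(z,C)$ and $m(z)\le\beta_2d(z,(\operatorname{int}C)^c)$ for every $z\in\mathbb R^D$. For $z\in Z$, both distances are at most $h$. ∎

### 1.2 Norm-Subgaussian Concentration

We first treat one real variable with $\sigma=1/2$.

**Lemma 1.** *If $\mathbb E\xi=0$ and $\mathbb P\{|\xi|\ge u\}\le2e^{-2u^2}$ for all $u\ge0$, then $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.*

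*Proof.* Integrating the tail gives, for $k\ge1$,
$$\mathbb E\xi^{2k}\le\int_0^\infty kv^{k-1}\,2e^{-2v}\,dv=\frac{2\,k!}{2^k}.$$
In particular, $\mathbb E\xi^2\le1$ and $\mathbb E\xi^4\le1$. Expanding a square and using $\mathbb E\xi=0$, we get

$$0\le\mathbb E(3\xi^2-\lambda\xi-3)^2\le18+\lambda^2-36\,\mathbb E\Big[\frac{\xi^2}2+\frac{\lambda\xi^3}6\Big].\tag{S.1}$$

By Taylor's theorem, $e^{-v}\ge1-v+v^2/2-v^3/6$ for all real $v$, so
$$e^v=2\cosh v-e^{-v}\le1+v+\frac{v^2}2+\frac{v^3}6+2\sum_{k\ge2}\frac{v^{2k}}{(2k)!}.$$
Put $v=\lambda\xi$ and take expectations. By (S.1) and the moment bounds,
$$\mathbb Ee^{\lambda\xi}\le1+\frac{\lambda^2}2+\frac{\lambda^4}{36}+\sum_{k\ge2}\frac{4}{\binom{2k}k}\cdot\frac{\lambda^{2k}}{2^kk!}.$$
The coefficient of $\lambda^4$ is $\frac1{36}+\frac1{12}<\frac18$, and $\binom{2k}k\ge4$ for $k\ge3$. So the right side is termwise at most $\sum_{k\ge0}\lambda^{2k}/(2^kk!)=e^{\lambda^2/2}$. ∎

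#### 1.2.1 Proof of Proposition 2

By scaling, assume $\sigma=1/2$. Let $\eta$ be centered and satisfy (1). Fix $s\in\mathbb R^D$ and write $s=\|s\|w$ with $\|w\|=1$.

Since $|w^{\mathsf T}\eta|\le\|\eta\|$, we can draw, given $\eta$, a variable $\xi\in\{-\|\eta\|,\|\eta\|\}$ with $\mathbb E[\xi\mid\eta]=w^{\mathsf T}\eta$. Then $\xi$ satisfies the hypotheses of Lemma 1, and
$$\|s+\eta\|^2=\|s\|^2+2\|s\|\,w^{\mathsf T}\eta+\|\eta\|^2=\mathbb E\big[(\|s\|+\xi)^2\mid\eta\big].$$
The function $v\mapsto\cosh(\lambda\sqrt v)$ is convex on $[0,\infty)$, being a power series with nonnegative coefficients. Jensen's inequality, followed by Lemma 1 at $\lambda$ and $-\lambda$, gives
$$\mathbb E\cosh(\lambda\|s+\eta\|)\le\mathbb E\cosh\big(\lambda(\|s\|+\xi)\big)\le e^{\lambda^2/2}\cosh(\lambda\|s\|).$$
By independence and induction, $\mathbb E\cosh(\lambda\|\eta_1+\dots+\eta_t\|)\le e^{t\lambda^2/2}$. Markov's inequality with $\lambda=u/t$ now bounds the required probability by $2e^{t\lambda^2/2-\lambda u}=2e^{-u^2/(2t)}$. ∎

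### 1.3 Lemmata for the Proof of Proposition 3

Let $\mathcal L_t:=\mathcal S_t\cup\mathcal P_t$ be the set of arms not discarded before round $t$. Thus $\mathcal A_t\subseteq\mathcal L_t$ and $\mathcal L_{t+1}=\mathcal L_t\setminus\mathcal D_t$.

**Lemma 2.** *If $y\in\mathcal L_{t+1}$ blocks some $x\in\mathcal S_t$ at round $t$, then $y\in\mathcal A_t\setminus\mathcal D_t$. Consequently, $\mathcal A_{t+1}\subseteq\mathcal A_t$.*

*Proof.* We have $y\notin\mathcal D_t$, so the first claim holds if $y\in\mathcal S_t$. Otherwise $y\in\mathcal P_t$ and $t\ge2$. Since $Z_t(x,y)\subseteq Z_{t-1}(x,y)$, arm $y$ also blocked $x$ at round $t-1$, so $y\in\mathcal U_t$. The first claim and $\mathcal S_{t+1}\subseteq\mathcal S_t$ give $\mathcal U_{t+1}\subseteq\mathcal A_t$, and the second claim follows. ∎

Hence each $x\in\mathcal A_t$ has been sampled in all rounds $1,\dots,t$. Its ball at round $t$ has radius $r_t$ and, on $G$, contains $f(x)$ in its interior. Every region is a finite intersection of such balls. So on $G$, in every round $t$,

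$$f(y)-f(x)\in\operatorname{int}Z_t(x,y)\quad(x,y\in\mathcal X),\qquad\operatorname{diam}Z_t(x,y)\le4r_t\quad(x,y\in\mathcal A_t).\tag{S.2}$$

For each arm $x$, fix $x^*\in P^*$ with $m(x,x^*)=\Delta^*(x)$.

**Lemma 3.** *On $G$, no arm of $P^*$ is discarded. Moreover, if $\Delta^*(x)>\epsilon$, then $x^*$ blocks $x$ at every round and $x$ is never accepted.*

*Proof.* If $Z_t(x,y)\subseteq C$, then $f(y)-f(x)\in\operatorname{int}C$ by (S.2), so $x\notin P^*$ by (2). This proves the first claim.

If $m(x,x^*)>\epsilon$, then $x^*\ne x$, and $x^*$ blocks $x$ at every round by (S.2). By the first claim, $x^*\in\mathcal L_{t+1}$. So whenever $x\in\mathcal S_t$, Lemma 2 gives $x^*\in\mathcal A_t\setminus\mathcal D_t$, and $x$ is not accepted. ∎

#### 1.3.1 Proof of Proposition 3

Call $(x,y)$ an *open pair* if $x\in\mathcal S_{t+1}$, $y\in\mathcal L_{t+1}$, and $y$ blocks $x$ at round $t$.

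*The members of open pairs are exactly the arms of $\mathcal A_{t+1}$.* An arm of $\mathcal S_{t+1}$ was neither discarded nor accepted, so it has a blocker in $\mathcal A_t\setminus\mathcal D_t\subseteq\mathcal L_{t+1}$. An arm of $\mathcal U_{t+1}$ blocks an arm of $\mathcal S_{t+1}$ by definition. Conversely, the second member of an open pair lies in $\mathcal S_{t+1}$ or in $\mathcal U_{t+1}$.

Let $(x,y)$ be open. Both arms lie in $\mathcal A_t$ by Lemma 2. The set $Z_t(x,y)$ meets $C$, since $m$ is positive somewhere on it. It also meets $C^c$, since $x$ was not discarded. Proposition 1 and (S.2) therefore give

$$\max\{\epsilon,\,m(x,y)\}\le\sup_{Z_t(x,y)}m\le4\beta_2r_t,\qquad M(x,y)\le4\beta_1r_t.\tag{S.3}$$

(a) Let $x\in\mathcal A_{t+1}$. An open pair exists, so $\epsilon\le4\beta_2r_t$. If $\Delta^*(x)>\epsilon$, then Lemma 3 shows that $x\in\mathcal S_{t+1}$ and that $(x,x^*)$ is open. Hence $\Delta^*(x)=m(x,x^*)\le4\beta_2r_t$.

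(b) Put $h:=4\beta r_t$, and let $y$ be the other member of an open pair containing $p$. Then $y\in\mathcal A_{t+1}\setminus\{p\}$, so $\Delta^*(y)\le h$ by (a). If $M(y,p)\le h$, then (5) gives
$$\Delta(p)\le M(y,p)+2\Delta^*(y)\le3h.$$
Otherwise, (S.3) shows that the open pair is $(p,y)$ and that $M(p,y)\le h$. Choose $q\in P^*$ weakly dominating $y$. Then $q\ne p$, because $M(y,q)=0<M(y,p)$. By (5) and (3),
$$\Delta(p)\le M(p,q)\le M(p,y)\le h.\qquad∎$$

### 1.4 Proof of Theorems 1 and 2

We work on $G$, which has probability at least $1-\delta$ by (6).

For $g>0$, put $a:=256\sigma^2/g^2$. The inequality $g\le4r_t$ is equivalent to $t\le a\log(\kappa t)$. Since $\log v\le v/2$ for $v>0$, we have $a\log(\kappa t)=a\log(\kappa a)+a\log(t/a)\le a\log(\kappa a)+t/2$. Thus

$$g\le4r_t\quad\Longrightarrow\quad t\le H(g):=\frac{512\sigma^2}{g^2}\log^+\!\Big(\frac{256\sigma^2}{g^2}\,\kappa\Big).\tag{S.4}$$

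We set $H(\infty):=0$, which is needed only when there is a single arm.

By Proposition 3, $x\in\mathcal A_{t+1}$ implies $g\le4r_t$ for each of the following choices:

- $g=\epsilon/\beta_2$, for any arm $x$;
- $g=\widetilde\Delta^+_\epsilon(x)/\beta_2$, and hence also $g=\widetilde\Delta^+_\epsilon(x)/\beta$, for $x\notin P^*$;
- $g=\widetilde\Delta_{3\epsilon}(x)/(3\beta)$, for $x\in P^*$.

For any such $g>0$, (S.4) shows that $x$ is sampled at most $1+H(g)$ times. Summing over the arms, the first choice gives the bound of Theorem 1 and the other two give the bound of Theorem 2.

These bounds are finite and every round takes a sample, so the algorithm stops. At that point every arm has been discarded or accepted, and Lemma 3 gives conditions (i) and (ii) of Definition 1. ∎

## 2 SAMPLE COMPLEXITY WHEN $\epsilon=0$

Theorem 3 of KYAT assumes that $f(y)-f(x)$ is not on the boundary of $C$ for any distinct arms $x,y$. Under this assumption, every $x\notin P^*$ has some $y\in P^*$ with $f(y)-f(x)\in\operatorname{int}C$, so $\Delta^*(x)>0$. For $x\in P^*$ and $y\ne x$, (2) gives $f(y)-f(x)\notin C$, so $M(x,y)>0$. Hence every term in (5) is positive.

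Theorem 2 therefore applies with $\epsilon=0$, and conditions (i) and (ii) force $\hat P=P^*$. This is their Theorem 3.

## 3 PROOF OF REMARK 1

We show that Theorem 2 can fail if $P^\circ$ replaces $P^*$. Take $C=\mathbb R^3_+$, $\sigma=\epsilon=1$, $\delta=1/2$ and zero noise. Let two arms $y,y'$ have mean $0$, and let arms $p_1,\dots,p_k$ have means
$$f(p_i)=\big(1,\,-Li,\,-L(k+1-i)\big),\qquad L\ge1.$$
All arms are maximal, but $P^\circ=\{p_1,\dots,p_k\}$.

If the gaps are computed from $P^\circ$, then $M(z)\ge d(z,C)$ gives $\Delta(p_i)\ge L$. For $L$ large in terms of $k$, the first sum in Theorem 2 vanishes. The bound is then $k+O(\log k)$.

On the other hand, $G$ holds surely, so no arm is discarded, by Lemma 3. Since $r_1\ge1$, the ball $Z_1(p_i,y)=B(-f(p_i),2r_1)$ contains $(1,\,Li,\,L(k+1-i))$, where $m\ge1$. So $y$ blocks every $p_i$ at round 1, and each $p_i$ is sampled again. The algorithm takes at least $2k$ samples, which exceeds the bound for large $k$. ∎
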